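\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathbb{W}_2}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\d}{\mathrm{d}}

\title{Split, Bridge, Merge: Near-Optimal Steering of Gaussian Mixtures\\ with Polylogarithmically Many Affine Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging affine feedback laws by their posterior probabilities steers one Gaussian Mixture Model (GMM) exactly to another. With one Gaussian bridge for each pair of components, as proposed by Rapakoulias et al., the policy can cost much more than the Schr\"odinger Bridge (SB), whatever the weights. We show that the same averaging formula can be made nearly optimal without losing exact feasibility. The reason is that a Gaussian can be split into narrow Gaussians with exponentially small control effort. At any positive noise level, for mixtures on $\R^d$ with $N$ components in total, $O(N\log^{2d}(1/\delta)+\log^{4d}(1/\delta))$ affine feedbacks bring the cost within $\delta$ of the SB. Their weights solve a convex program of polylogarithmic size. Conversely, some mixtures require $\Omega(\log^{d/6}(1/\delta))$ feedbacks, so the exponent is optimal up to an absolute factor. Without noise, a linear program gives the same accuracy with $\widetilde O(N\delta^{-d/2})$ feedbacks.
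\end{abstract}

\section{Introduction and Background}

Steering a probability distribution to a prescribed target with least effort is a basic problem in stochastic control and generative modeling. For a noise level $\epsilon\ge0$, the \emph{Schr\"odinger Bridge} problem between two GMMs on $\R^d$ is
\begin{subequations}\label{SB}
\begin{align}
J^*\triangleq\inf_u\quad & J(u)\triangleq\E\Big[\int_0^1|u_t|^2\,\d t\Big],\\
\mathrm{s.t.}\quad & \d x_t=u_t\,\d t+\sqrt\epsilon\,\d w,\\
& x_\ell\sim\rho_\ell\triangleq\textstyle\sum_{i=1}^{N_\ell}\alpha_\ell^i\,\N(\mu_\ell^i,\Sigma_\ell^i),\qquad \ell=0,1, \label{BC}
\end{align}
\end{subequations}
where $u$ ranges over adapted controls. We call $u$ \emph{feasible} if \eqref{BC} holds exactly.

Rapakoulias, Pedram, Liu, Zhu and Tsiotras \cite{RPLZT} gave a feasible policy in closed form. They couple the weights $\alpha_0$ and $\alpha_1$, join each pair of components by a Gaussian bridge, and average the resulting affine feedbacks by their posterior probabilities. Their Theorem~1 proves feasibility. Their Theorem~2 bounds the cost by the value $J_{\mathrm{OT}}$ of a linear program over the couplings. Neither theorem compares the cost with $J^*$, and Huang \cite{Huang} has since shown that the loss can be large. As $\epsilon\to0$, it vanishes only if a single affine map matches all the components. At fixed noise and with mismatched weights, it grows linearly in the separation of the components.

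One would like to reduce the loss by using more and narrower components, but exact feasibility appears to forbid this. Finite Gaussian mixtures are identifiable \cite{YS}, so every Gaussian path in a feasible finite mixture must start and end at the given components. The average cost of the individual paths is therefore at least $J_{\mathrm{OT}}$, however many are used. Any gain must come from cancellation among the feedbacks. We construct paths whose feedbacks cancel almost perfectly while the components split. Our \textbf{main contributions} are the following.
\begin{enumerate}
\item We give a family of exactly feasible, closed-form policies that split the initial components, bridge the narrow pieces, and merge them into the terminal components (Theorem~\ref{thm:feas}).
\item For $\epsilon>0$ and arbitrary nondegenerate GMMs, we prove that a convex program selects a policy of cost at most $J^*+\delta$ with $\log^{O(d)}(1/\delta)$ terms (Theorem~\ref{thm:main}). No separation or matching of weights is assumed.
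\item For $\epsilon=0$ we obtain a polynomial rate from a linear program (Theorem~\ref{thm:det}). This also identifies the length metric that the Wasserstein distance induces on GMMs, a question raised in \cite{CGT}.
\item We prove that $\log^{\Omega(d)}(1/\delta)$ terms are necessary for $\epsilon>0$, even when the intermediate means and covariances are arbitrary (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Preliminaries}

Let $N=N_0+N_1$, and fix $\kappa\ge1$ such that $|\mu_\ell^i|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma_\ell^i\preceq\kappa I$ for all components. Unless stated otherwise, the positive constants $c,C,k_0,\delta_0$ depend only on $d,\kappa,\epsilon$, and $c,C$ may change from line to line. In particular, they do not depend on $N$ or on the weights. We write $\phi_S$ for the density of $\N(0,S)$, $H(p)=-\int p\log p$ for entropy, $\Pi(\cdot,\cdot)$ for the set of couplings, and $\W$ for the 2-Wasserstein distance.

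\subsection{The Static Problem}

We use the following standard facts. For $\epsilon=0$, $J^*=\W^2(\rho_0,\rho_1)$ \cite{BB}. For $\epsilon>0$ and a density $p$ on $\R^{2d}$ with first marginal $p_0$, let
\begin{equation}\label{static}
\begin{aligned}
\mathcal F(p)&\triangleq2\epsilon\,\KL\big(p\,\|\,p_0(x)\phi_{\epsilon I}(y-x)\big)\\
&=\int|x-y|^2p-2\epsilon H(p)+2\epsilon H(p_0)+\epsilon d\log(2\pi\epsilon).
\end{aligned}
\end{equation}
Then $J^*=\min_{\Pi(\rho_0,\rho_1)}\mathcal F$ \cite{Leonard}. The minimizer is the unique coupling of the form
\begin{equation}\label{product}
p^*(x,y)=\rho_0(x)\rho_1(y)\,e^{x\cdot y/\epsilon-f(x)-g(y)},\qquad f\in L^1(\rho_0),\quad g\in L^1(\rho_1),
\end{equation}
see \cite[Theorem 4.2]{Nutz}. The optimal path law $\mathbb P^*$ joins endpoints drawn from $p^*$ by Brownian bridges. By Girsanov's theorem and Csisz\'ar's inequality \cite{Csiszar}, the path law $\mathbb P^u$ of a feasible policy satisfies
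\begin{equation}\label{pyth}
2\epsilon\,\KL(\mathbb P^u\|\mathbb P^*)\le J(u)-J^*.
\end{equation}

\subsection{Mixture Policies}

A \emph{Gaussian path} is a flow of nondegenerate Gaussian densities $\rho_{t|r}$ generated by an affine feedback $u_{t|r}$ whose coefficients are bounded and piecewise continuous in $t$. Given $K$ such paths and a probability vector $\gamma$, the associated \emph{$K$-term mixture policy} and its flow are
\begin{equation}\label{mix}
u_t(x)=\sum_{r=1}^K u_{t|r}(x)\,\frac{\gamma_r\rho_{t|r}(x)}{\rho_t(x)},\qquad \rho_t=\sum_{r=1}^K\gamma_r\rho_{t|r}.
\end{equation}
This is the formula of \cite[Theorem 1]{RPLZT}, except that the paths need not be individually optimal. As in that theorem, $(\rho_t,u_t)$ solves the Fokker--Planck equation by linearity. The policy is locally Lipschitz in $x$ and has linear growth, so the closed-loop equation is well posed. By the superposition principle \cite{Trevisan}, its solution started from the initial law of the flow has law $\rho_t$ at every time. The quantity we study is
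\[
K(\delta)\triangleq\min\{K:\ \text{some feasible $K$-term mixture policy has }J(u)\le J^*+\delta\}.
\]

\subsection{Bridges Between Narrow Gaussians}

Let $(\rho_{\theta|ab},u_{\theta|ab})_{\theta\in[0,1]}$ be the optimal bridge from $\N(a,s^2I)$ to $\N(b,s^2I)$, and let $J_{ab}$ be its cost. This is an explicit Gaussian path \cite{Bunne}. Its covariance is at least $s^2I$ at all times, and its endpoints have joint law $\N((a,b),\Gamma)$, where
\[
\Gamma=\begin{bmatrix}s^2I&c_sI\\ c_sI&s^2I\end{bmatrix},\qquad c_s=\tfrac12\big(\sqrt{4s^4+\epsilon^2}-\epsilon\big).
\]
If $s^2\le\epsilon/2$, then $\frac12s^2I\preceq\Gamma\preceq2s^2I$. For a finitely supported probability vector $\lambda=(\lambda_{ab})$, put
\[
p_\lambda=\sum_{a,b}\lambda_{ab}\,\N((a,b),\Gamma),\qquad
F(\lambda)=\begin{cases}\mathcal F(p_\lambda),&\epsilon>0,\\ \sum_{a,b}\lambda_{ab}|a-b|^2,&\epsilon=0.\end{cases}
\]

\begin{proposition}[{\cite[Theorem 2]{RPLZT}, \cite[Proposition 1]{Huang}}]\label{prop:mid}
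The mixture policy built from these bridges with weights $\lambda$ costs at most $F(\lambda)$, and $F(\lambda)\le\sum_{a,b}\lambda_{ab}J_{ab}$.
\end{proposition}

\section{Near-Optimal Diffusion for Mixture Models}

\subsection{Splitting a Gaussian}

Choose an integer $k\ge k_0$ and a width $s>0$ with $s^2\le1/(2\kappa)$, and set
\begin{equation}\label{params}
h=s/\sqrt k,\qquad R=6\sqrt{\kappa k},\qquad \tau=e^{-k},\qquad \Lambda=\{a\in h\Z^d:|a|\le R\}.
\end{equation}
Let $\N(\mu,\Sigma)$ be a component of either marginal, and let $P=\Sigma-s^2I$. Let $\nu$ be the probability vector on $\Lambda$ proportional to $\phi_P(a-\mu)$. For $\theta\in[0,1]$, define
\begin{equation}\label{split}
\begin{gathered}
m_{\theta|a}=\mu+\theta(a-\mu),\qquad S_\theta=\Sigma-\theta^2P,\qquad \rho_{\theta|a}=\N(m_{\theta|a},S_\theta),\\
v_{\theta|a}(x)=a-\mu-\theta PS_\theta^{-1}(x-m_{\theta|a}).
\end{gathered}
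\end{equation}
The equations for the mean and covariance give $\partial_\theta\rho_{\theta|a}+\nabla\cdot(\rho_{\theta|a}v_{\theta|a})=0$. Thus $v_{\theta|a}$ carries $\N(\mu,\Sigma)$ to $\N(a,s^2I)$. Each piece moves substantially, but their mixture is almost at rest.

\begin{lemma}\label{lem:split}
For every $\theta\in[0,1]$,
\[
\int\frac{\big|\sum_a\nu(a)\rho_{\theta|a}v_{\theta|a}\big|^2}{\sum_a\nu(a)\rho_{\theta|a}}\,\d x\le Cs^{-2}e^{-2k}.
\]
Moreover, $\nu(a)=(1+O(e^{-4k}))\,h^d\phi_P(a-\mu)$ uniformly on $\Lambda$.
\end{lemma}

\subsection{The Split--Bridge--Merge Policy}

Write $\nu_\ell^i$, $\rho^{\ell,i}_{\theta|a}$, $v^{\ell,i}_{\theta|a}$ for the objects above when the component is the $i$-th one of $\rho_\ell$. Let $\nu_\ell=\sum_i\alpha_\ell^i\nu_\ell^i$. To each label $r=(i,a,b,j)$ with $a,b\in\Lambda$, we attach the affine feedback
\begin{equation}\label{three}
u_{t|r}=\begin{cases}
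\tau^{-1}v^{0,i}_{\theta|a}+\frac\epsilon2\nabla\log\rho^{0,i}_{\theta|a}, & t<\tau,\quad \theta=\frac t\tau,\\[4pt]
(1-2\tau)^{-1}\big(u_{\theta|ab}-\epsilon\tau\nabla\log\rho_{\theta|ab}\big), & \tau\le t\le1-\tau,\quad \theta=\frac{t-\tau}{1-2\tau},\\[4pt]
-\tau^{-1}v^{1,j}_{\theta|b}+\frac\epsilon2\nabla\log\rho^{1,j}_{\theta|b}, & t>1-\tau,\quad \theta=\frac{1-t}\tau.
\end{cases}
\end{equation}
In each phase, $\rho_{t|r}$ is the density that appears in the corresponding line. Given $\lambda\in\Pi(\nu_0,\nu_1)$, let $\gamma$ be any probability vector on the labels whose $(i,a)$-, $(a,b)$- and $(b,j)$-marginals are
\begin{equation}\label{glue}
\alpha_0^i\nu_0^i(a),\qquad\lambda_{ab},\qquad\alpha_1^j\nu_1^j(b).
\end{equation}
The policy \eqref{mix} depends on $\gamma$ only through these marginals. We denote it by $u^\lambda$.

\begin{theorem}\label{thm:feas}
Let $\epsilon\ge0$. For every $\lambda\in\Pi(\nu_0,\nu_1)$, the policy $u^\lambda$ is feasible for Problem~\eqref{SB}. It can be written with at most $N|\Lambda|+|\operatorname{supp}\lambda|$ terms, and
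\[
J(u^\lambda)\le F(\lambda)+Cks^{-2}e^{-k}.
\]
\end{theorem}

It remains to choose $\lambda$. The first marginal of $p_\lambda$ is the same for all $\lambda\in\Pi(\nu_0,\nu_1)$. Minimizing $F$ is therefore equivalent to the convex program
\begin{equation}\label{program}
\min_{\lambda\in\Pi(\nu_0,\nu_1)}\ \sum_{a,b}\lambda_{ab}|a-b|^2-2\epsilon H(p_\lambda),
\end{equation}
with the entropy term omitted when $\epsilon=0$. Our main result is that this program recovers the true optimal cost with exponentially small error.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$. There is $\sigma=\sigma(d,\kappa,\epsilon)>0$ such that, for $k\ge k_0$ and $s=\sigma/k$,
\begin{equation}\label{exprate}
\min_{\lambda\in\Pi(\nu_0,\nu_1)}F(\lambda)\le J^*+Ce^{-ck}.
\end{equation}
Consequently, for $0<\delta\le\delta_0$ and $L=\log(1/\delta)$,
\[
K(\delta)\le C\big(NL^{2d}+L^{4d}\big).
\]
A feasible policy of this size with cost at most $J^*+\delta$ can be computed from the mixture parameters in $CNL^{O(d)}$ real operations, counting $\exp$, $\log$ and square roots as one operation each.
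\end{theorem}

For fixed marginals, the excess cost of the best $K$-term policies is thus $O(\exp(-cK^{1/(4d)}))$. By \eqref{pyth}, so is the divergence of their path laws from the SB. Algorithm~\ref{alg} summarizes the construction. All proofs are in Appendix~\ref{app}.

\begin{algorithm}[!h]
\caption{Split--bridge--merge}\label{alg}
\textbf{Input:} Mixture parameters, noise level $\epsilon\ge0$, order $k$, width $s$.
\begin{algorithmic}
\State Form the lattice $\Lambda$ in \eqref{params} and the weights $\nu_\ell^i$, $\nu_\ell$.
\State $\lambda\leftarrow$ solve \eqref{program}, using the quadrature \eqref{quad} for the entropy if $\epsilon>0$.
\State $\gamma\leftarrow$ glue the marginals \eqref{glue} by the north-west corner rule.
\State \Return the policy \eqref{mix} with the feedbacks \eqref{three}.
\end{algorithmic}
\end{algorithm}

The ambient dimension can sometimes be removed from the bound. Suppose that the components of each $\rho_\ell$ share an isotropic covariance. Let $V$ be the span of the differences of means within each mixture. Each marginal is then the product of a mixture on $V$ and a Gaussian on $V^\perp$. The problem splits accordingly, and one Gaussian bridge solves it on $V^\perp$. Hence $d$ can be replaced by $\dim V\le N-2$ in the bound on $K(\delta)$, including its constant.

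\subsection{Deterministic Problems}

For $\epsilon=0$, the program \eqref{program} is linear and the middle phase consists of translations.

\begin{theorem}\label{thm:det}
Let $\epsilon=0$, $0<\delta\le\delta_0$ and $L=\log(1/\delta)$. Take $k=\lceil3L\rceil$ and $s^2=c\delta/\sqrt k$ with $c$ sufficiently small. An optimal vertex $\lambda$ of \eqref{program} gives a feasible policy with $J(u^\lambda)\le\W^2(\rho_0,\rho_1)+\delta$, and
\[
K(\delta)\le CN\delta^{-d/2}L^{5d/4}.
\]
\end{theorem}

Chen, Georgiou and Tannenbaum \cite[Section III-B]{CGT} considered the infimum of the $\W$-length over piecewise smooth curves of finite GMMs joining $\rho_0$ to $\rho_1$. They left open whether it equals their mixture distance $\sqrt{J_{\mathrm{OT}}}$. The flow of $u^\lambda$ is such a curve, and its length is at most $\sqrt{J(u^\lambda)}$. By Theorem~\ref{thm:det}, the infimum is $\W(\rho_0,\rho_1)$ itself.

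\subsection{A Lower Bound}

The power of the logarithm in Theorem~\ref{thm:main} has to grow linearly with the dimension.

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$ and $v=2\epsilon/3$. There is an absolute constant $\beta_1>0$ such that, for almost every $\beta\in(0,\beta_1)$ and every $d\ge1$, the marginals
\[
\rho_0=\N(0,vI_d),\qquad \rho_1=\big((1-\beta)\N(0,v)+\beta\,\N(0,v/2)\big)^{\otimes d}
\]
satisfy $K(\delta)\ge c_d\log^{d/6}(1/\delta)$ for all sufficiently small $\delta$. Here $c_d>0$ depends only on $d$.
\end{theorem}

The proof uses only that the state at time $1/2$ has a $K$-component GMM law. The bound therefore also covers time-varying weights and nonaffine feedbacks. Together, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst-case growth of $K(\delta)$ as $\delta\to0$ is $\log^{\Theta(d)}(1/\delta)$.

\section{Related Work}

Posterior averaging of drifts underlies bridge matching \cite{Peluchetti}. The finite version in \cite{RPLZT} is the dynamic counterpart of the mixture distance of \cite{CGT,DD}. Ganguly, Rapakoulias and Tsiotras \cite{GRT} interpret it as the projection of a bridge with component labels. Del Moral, Jasra and Zhao \cite{DJZ} also study bridges that respect the components. These constructions use one Gaussian bridge per pair of components, so they have no parameter that drives the error to zero.

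The closest optimality analysis is that of Huang \cite{Huang}. Besides quantifying the loss of these constructions, it gives a feasible coupling whose error vanishes in the limit of large separation. That coupling is built from SBs between non-Gaussian cut pieces of the components. It also proves the rate $K^{-1/d}\log^2K$ for $K$-term mixture potentials of the kind used in Light-SB \cite{LSB}, whose processes generally miss the terminal marginal. Theorem~\ref{thm:main} concerns a different class of policies. It gives a stretched-exponential rate for fixed marginals and matches both of them exactly. Polylogarithmic ranks have appeared in static entropic transport between point clouds, through approximation of the Gaussian kernel \cite{ABRN}.

Several of our tools are borrowed. Decomposing a measure into narrower ones while keeping their average fixed is the idea of stochastic localization \cite{Eldan}. The Poisson summation estimate in Lemma~\ref{lem:split} is familiar from lattice smoothing \cite{MR}. The quadratic bounds on potentials follow \cite{MNW}; see also \cite[Proposition 2]{Huang}. Approximate deconvolution comes from density estimation \cite{KRV,STG}, and we let its order grow while keeping the weights nonnegative. The rank bound behind Theorem~\ref{thm:lower} adapts the method of shifted partial derivatives \cite{Kayal}, which was connected with Gaussian mixtures in \cite{GKS}. Ma, Wu and Yang \cite{MWY} used least eigenvalues of moment matrices to prove approximation lower bounds for location mixtures and for scale mixtures.

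\section{Conclusion and Limitations}

Finite mixtures of affine feedbacks can meet GMM boundary conditions exactly and approach the optimal cost. At positive noise, polylogarithmically many terms are sufficient and, in the worst case, necessary.

The results are asymptotic in $\delta$. We have not tracked the dependence of the constants on $d,\kappa,\epsilon$, and we report no experiments. The individual gains in the first and last phases are polynomially large in $1/\delta$, so an implementation must resolve their cancellation. The splitting step uses full actuation, and we make no claim about the underactuated and momentum problems of \cite{RPLZT}. The exact exponent between $d/6$ and $4d$ remains open, as does the best rate at $\epsilon=0$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{app}

We write $\hat\psi(\omega)=\int e^{-\ii\omega\cdot z}\psi(z)\,\d z$. For a continuous function $\psi$ on $\R^m$ with Gaussian decay, Poisson summation gives
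\begin{equation}\label{poisson}
\Big|h^m\sum_{z\in h\Z^m}\psi(z)-\int\psi\Big|\le\sum_{n\in\Z^m\setminus\{0\}}|\hat\psi(2\pi n/h)|.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:mid}}

We recall the argument. The mixture policy is $\E[u_{t|ab}(x_t)\mid x_t]$, with the expectation taken under the mixture $\mathbb Q$ of the path laws of the bridges. For $\epsilon=0$, the claim follows from Jensen's inequality, since $u_{t|ab}=b-a$.

For $\epsilon>0$, $\mathbb Q$ is a mixture of Brownian bridges with endpoint law $p_\lambda$. Its divergence from the uncontrolled process with the same initial law is therefore $F(\lambda)/(2\epsilon)$. Its drift in its own filtration is $\E[u_{t|ab}(x_t)\mid x_{[0,t]}]$, and Girsanov's theorem shows that this drift has energy $F(\lambda)$. Conditioning on $x_t$ alone can only lower the energy, and conditioning also on $(a,b)$ can only raise it. \qed

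\subsection{Proof of Lemma~\ref{lem:split}}

We first use the whole lattice $h\Z^d$, with probability weights proportional to $\phi_P(a-\mu)$. Let $\rho$ and $\mathbf j$ be the weighted sums of $\rho_{\theta|a}$ and $\rho_{\theta|a}v_{\theta|a}$. Put
\[
V=(P^{-1}+\theta^2S_\theta^{-1})^{-1},\qquad y=\mu+\theta VS_\theta^{-1}(x-\mu).
\]
Completing the square shows that the posterior weight of $a$ given $x$ is proportional to $\phi_V(a-y)$. Rearranging \eqref{split} gives $v_{\theta|a}(x)=PV^{-1}(a-y)$. Hence $\mathbf j(x)/\rho(x)=P\nabla\Theta(y)/\Theta(y)$, where by Poisson summation
\[
\Theta(y)\triangleq h^d\sum_{a\in h\Z^d}\phi_V(a-y)=\sum_{n\in\Z^d}e^{2\pi\ii n\cdot y/h}\,e^{-2\pi^2n^\top Vn/h^2}.
\]
Both $P$ and $S_\theta$ are at least $s^2I$, so $V\succeq\frac12s^2I$. The $n$-th term therefore has modulus at most $e^{-\pi^2k|n|^2}$. It follows that, uniformly in $x$,
\begin{equation}\label{theta}
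|\Theta-1|\le Ce^{-\pi^2k},\qquad|\mathbf j/\rho|\le Ch^{-1}e^{-\pi^2k}.
\end{equation}

We now truncate the lattice. Since $(2\kappa)^{-1}I\preceq P\preceq\kappa I$, we have $\phi_P(a-\mu)\le Ce^{-|a|^2/(4\kappa)}$. The case $\theta=0$ of \eqref{theta} controls the normalizing constant. The total weight $\eta$ outside $\Lambda$ thus satisfies $\eta\le Ce^{-R^2/(8\kappa)}\le Ce^{-4k}$. This proves the statement about $\nu$.

The weighted average $M$ of $\int|v_{\theta|a}|^4\rho_{\theta|a}$ over the whole lattice is at most $Cs^{-4}$. Split $\rho=\rho^{\rm in}+\rho^{\rm out}$ and $\mathbf j=\mathbf j^{\rm in}+\mathbf j^{\rm out}$ according to whether $a\in\Lambda$. On the set $\{\rho^{\rm in}\ge\rho^{\rm out}\}$,
\[
\frac{|\mathbf j^{\rm in}|^2}{\rho^{\rm in}}\le4\frac{|\mathbf j|^2}{\rho}+2\frac{|\mathbf j^{\rm out}|^2}{\rho^{\rm out}}.
\]
The Jensen and Cauchy--Schwarz inequalities give $\int|\mathbf j^{\rm out}|^2/\rho^{\rm out}\le\sqrt{\eta M}$. The complementary set has $\rho^{\rm in}$-mass at most $\eta$. By the same two inequalities, it contributes at most $\sqrt{\eta M}$ to $\int|\mathbf j^{\rm in}|^2/\rho^{\rm in}$. The integral in the lemma is therefore at most
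\[
(1-\eta)^{-1}\big(Ch^{-2}e^{-2\pi^2k}+3\sqrt{\eta M}\big)\le Cs^{-2}e^{-2k}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:feas}}

\paragraph{Feasibility.} A pair $(\rho,v)$ solves the continuity equation if and only if $(\rho,v+\frac\epsilon2\nabla\log\rho)$ solves the Fokker--Planck equation. Apply this after rescaling time in each phase, with $v=u_{\theta|ab}-\frac\epsilon2\nabla\log\rho_{\theta|ab}$ in the middle phase. The result is exactly \eqref{three}. Thus $(\rho_{t|r},u_{t|r})$ is a Gaussian path, and at times $0,\tau,1-\tau,1$ it passes through
\[
\N(\mu_0^i,\Sigma_0^i),\qquad\N(a,s^2I),\qquad\N(b,s^2I),\qquad\N(\mu_1^j,\Sigma_1^j).
\]
The $i$- and $j$-marginals of $\gamma$ are $\alpha_0$ and $\alpha_1$. Hence \eqref{BC} holds exactly.

\paragraph{Number of terms.} The north-west corner rule couples two measures of equal mass, with $m$ and $m'$ atoms, using at most $m+m'$ atoms. For each $a$, apply it to the weights of $i$ and of $b$ in \eqref{glue}. This gives at most $N_0|\Lambda|+|\operatorname{supp}\lambda|$ triples $(i,a,b)$. For each $b$, apply it again to the weights of $(i,a)$ and of $j$. This adds at most $N_1|\Lambda|$ atoms.

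\paragraph{Cost.} All covariances are at least $s^2I$, so $\int|\nabla\log\rho_{t|r}|^2\rho_{t|r}\le d/s^2$. By Jensen's inequality, the posterior average of the scores obeys the same bound. Lemma~\ref{lem:split} and Jensen's inequality over $i$ then bound the cost of the first phase by
\[
\tau\big(2\tau^{-2}Cs^{-2}e^{-2k}+\tfrac12\epsilon^2d\,s^{-2}\big)\le Cs^{-2}e^{-k}.
\]
The last phase is treated in the same way. By Proposition~\ref{prop:mid} and Minkowski's inequality, the middle phase costs at most
\[
(1-2\tau)^{-1}\big(\sqrt{F(\lambda)}+\epsilon\tau\sqrt d/s\big)^2\le F(\lambda)+C\tau\big(F(\lambda)+s^{-2}\big).
\]
Finally, comparison with the independent coupling gives $J_{ab}\le|a-b|^2+C(1+\log(1/s))$. Hence $0\le F(\lambda)\le Cks^{-2}$, and the claim follows. \qed

\subsection{Analyticity of the Optimal Coupling}

In this subsection and the next, $\epsilon>0$ and $z=(x,y)\in\R^{2d}$.

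\begin{lemma}\label{lem:analytic}
There are $c_0,c_1,c_2>0$, depending only on $d,\kappa,\epsilon$, such that for all $z,\xi,\omega\in\R^{2d}$ and all integers $j\ge0$,
\begin{gather}
|(\xi\cdot\nabla)^jp^*(z)|\le j!\,\big(|\xi|(1+|z|)/c_0\big)^j\,p^*(z),\label{cauchy}\\
p^*(z)\le Ce^{-c_1|z|^2},\qquad|\hat p^*(\omega)|\le Ce^{-2c_2|\omega|^{2/3}}.\label{decay}
\end{gather}
\end{lemma}

\begin{proof}
By the marginal constraints, we may take versions of the potentials in \eqref{product} with
\[
e^{f(x)}=\int e^{x\cdot y/\epsilon-g(y)}\rho_1(y)\,\d y,\qquad e^{g(y)}=\int e^{x\cdot y/\epsilon-f(x)}\rho_0(x)\,\d x.
\]
Normalize $\int f\rho_0=0$, and let $\bar x,\bar y$ be the means of $\rho_0,\rho_1$. Jensen's inequality gives $g(y)\ge\bar x\cdot y/\epsilon$, and hence $f(x)\le C(1+|x|^2)$. It also gives $f(x)\ge x\cdot\bar y/\epsilon-\int g\rho_1$. Since $\KL(p^*\|\rho_0\otimes\rho_1)\ge0$, we have $\int g\rho_1\le\epsilon^{-1}\int x\cdot y\,p^*\le C$. Thus $|f|\le C(1+|x|^2)$. As $f$ is convex, $|\nabla f(x)|\le C(1+|x|)$. By symmetry, $\nabla g$ obeys the same bound.

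Let $\Psi$ be any of the five functions $\rho_0(x)$, $\rho_1(y)$, $e^{x\cdot y/\epsilon}$, $e^{f(x)}$, $e^{g(y)}$. Each is entire and satisfies
\[
|\Psi(z+\zeta)|\le C\Psi(z)\qquad\text{for }\zeta\in\mathbb C^{2d},\ |\zeta|\le1/(1+|z|).
\]
For the mixtures this holds component by component, and for $e^{x\cdot y/\epsilon}$ it is immediate. The last two functions are Laplace transforms of positive measures. They therefore satisfy $|\Psi(z+\zeta)|\le\Psi(z+\operatorname{Re}\zeta)$, and the gradient bounds apply.

The Schwarz lemma on complex lines now gives $|\Psi(z+\zeta)/\Psi(z)-1|\le C(1+|z|)|\zeta|$ on this ball. For small $c_0$, it follows that $p^*$ extends holomorphically with
\begin{equation}\label{harnack}
|p^*(z+\zeta)/p^*(z)-1|\le\tfrac12\qquad\text{for }|\zeta|\le c_0/(1+|z|).
\end{equation}
Cauchy's estimate gives \eqref{cauchy}. By \eqref{harnack}, $p^*(z)$ is at most twice its average over the real ball of radius $c_0/(1+|z|)$ about $z$. Both marginals have Gaussian tails, so the first bound in \eqref{decay} follows.

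Integrating \eqref{cauchy} with $\xi=\omega/|\omega|$ gives $|\omega|^j|\hat p^*(\omega)|\le(Cj^{3/2})^j$. The choice $j=\lfloor(|\omega|/(eC))^{2/3}\rfloor$ yields $|\hat p^*(\omega)|\le e^{-j}$, which is the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We construct $\lambda\in\Pi(\nu_0,\nu_1)$ with $p_\lambda$ exponentially close to $p^*$. This $\lambda$ serves only as a competitor in \eqref{program}; the algorithm does not need to know $p^*$. We take $\sigma\le1$ and $k_0$ large enough that $s^2\le\min\{\epsilon/2,1/(2\kappa)\}$. The constants in Step~1 do not depend on $\sigma$, which is fixed in that step.

\paragraph{Step 1: Approximate deconvolution.} With $\xi\sim\N(0,\Gamma)$, define
\[
q=\sum_{j=0}^k\frac{(-1)^j}{(2j)!}\,\E\big[(\xi\cdot\nabla)^{2j}\big]p^*.
\]
Then $\hat q=e_k(\chi)\hat p^*$, where $\chi=\frac12\omega^\top\Gamma\omega$ and $e_k(\chi)=\sum_{j\le k}\chi^j/j!$.

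We have $\E|\xi|^{2j}\le(Cjs^2)^j$. By \eqref{cauchy}, the $j$-th term of $q$, for $j\ge1$, therefore has modulus at most
\[
\big(Cjs^2(1+|z|)^2\big)^jp^*(z).
\]
For $|z|\le2R$ and $j\le k$, the bracket is at most $C\sigma^2$. If $\sigma$ is small, these terms sum to at most $p^*(z)$, so $q(z)\ge0$. For arbitrary $z$, apply $t^j\le j!\,e^t$ with $t=c_1(1+|z|)^2/4$. The $j$-th term is then at most $C(Cj^2s^2)^je^{-c_1|z|^2/2}$. Since $js\le\sigma$, for small $\sigma$ we obtain
\begin{equation}\label{qspace}
q\ge0\ \text{ on }\Lambda\times\Lambda,\qquad|q(z)|\le Ce^{-c_1|z|^2/2}\ \text{ on }\R^{2d}.
\end{equation}

Next, apply $t^{3j}\le(3j)!\,e^t$ with $t=c_2|\omega|^{2/3}$. Using $\chi\le s^2|\omega|^2$ and $(3j)!/j!\le(3j)^{2j}$, we get for $1\le j\le k+1$ and small $\sigma$
\[
\chi^j/j!\le(9c_2^{-3}s^2j^2)^j\,e^{c_2|\omega|^{2/3}}\le2^{-j}e^{c_2|\omega|^{2/3}}.
\]
Fix such a $\sigma$. Together with \eqref{decay} and Taylor's theorem, this gives
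\begin{equation}\label{qfreq}
|\hat q(\omega)|\le Ce^{-c_2|\omega|^{2/3}},\qquad
0\le1-e^{-\chi}e_k(\chi)\le\frac{\chi^{k+1}}{(k+1)!}\le2^{-k}e^{c_2|\omega|^{2/3}}.
\end{equation}
By Fourier inversion and \eqref{decay}, $\|q*\phi_\Gamma-p^*\|_\infty\le C2^{-k}$.

\paragraph{Step 2: Restriction to the lattice.} For fixed $z$, the Fourier transform of $z'\mapsto q(z')\phi_\Gamma(z-z')$ has modulus at most
\[
\int|\hat q(\omega-\omega')|\,e^{-s^2|\omega'|^2/4}\,\d\omega'\le C\big(e^{-c|\omega|^{2/3}}+e^{-s^2|\omega|^2/16}\big),
\]
as one sees by splitting the integral at $|\omega'|=|\omega|/2$. Since $h=\sigma k^{-3/2}$, the frequency $\omega=2\pi n/h$ satisfies $|\omega|^{2/3}\ge k|n|^{2/3}$ and $s^2|\omega|^2=4\pi^2k|n|^2$. Hence \eqref{poisson} and Step~1 give
\[
\sup_z\Big|h^{2d}\sum_{z'\in h\Z^{2d}}q(z')\phi_\Gamma(z-z')-p^*(z)\Big|\le Ce^{-ck}.
\]
Set $\lambda^0_{ab}=h^{2d}q(a,b)$ for $a,b\in\Lambda$, and define $p_{\lambda^0}$ by the same formula as $p_\lambda$. By \eqref{qspace}, $\lambda^0$ is nonnegative and has bounded total mass. Also, the omitted lattice weights have total absolute value at most $Ce^{-ck}$.

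The ball $\{|z|\le2R\}$ has volume at most $Ck^d$. Outside it, both $p^*$ and $p_{\lambda^0}$ have mass at most $Ce^{-ck}$; for the latter, note that its centers have norm at most $\sqrt2R$. Therefore
\begin{equation}\label{l1}
\|p_{\lambda^0}-p^*\|_1\le Ce^{-ck}.
\end{equation}

\paragraph{Step 3: Exact marginals.} Apply \eqref{poisson} in the second variable. By \eqref{qfreq}, for every $a$,
\[
\Big|h^d\sum_{b\in h\Z^d}q(a,b)-\int q(a,y)\,\d y\Big|\le\sum_{n\ne0}\int_{\R^d}|\hat q(\omega,2\pi n/h)|\,\d\omega\le Ce^{-ck}.
\]
Let $\check\rho_0$ be the density of $\sum_i\alpha_0^i\,\N(\mu_0^i,\Sigma_0^i-s^2I)$. Its Fourier transform is $e^\chi\hat\rho_0(\omega)$ with $\chi=s^2|\omega|^2/2$, and has modulus at most $e^{-|\omega|^2/(4\kappa)}$. The transform of $\int q(\cdot,y)\,\d y$ is $e_k(\chi)\hat\rho_0(\omega)$. By \eqref{qfreq}, these two functions differ by at most $C2^{-k}$ uniformly.

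Lemma~\ref{lem:split} gives $\nu_0(a)=(1+O(e^{-4k}))h^d\check\rho_0(a)$. Sum the errors over $a\in\Lambda$, using $h^d|\Lambda|\le Ck^{d/2}$ and the bound on the omitted weights. The row sums of $\lambda^0$ are then within $Ce^{-ck}$ of $\nu_0$ in $\ell^1$. Likewise, its column sums are within $Ce^{-ck}$ of $\nu_1$.

By \cite[Lemma 7]{AWR}, a nonnegative matrix can be rounded to a coupling of two given probability vectors, changing it in $\ell^1$ by at most twice the sum of its two marginal errors. With \eqref{l1}, this yields $\lambda\in\Pi(\nu_0,\nu_1)$ such that $\|p_\lambda-p^*\|_1\le Ce^{-ck}$.

\paragraph{Step 4: The cost.} The densities $p_\lambda,p^*$ and their first marginals are bounded by $Ck^{2d}$. Their moments of order $4d+2$ are at most $Ck^{2d+1}$. For $t,t'\in[0,M]$ with $M\ge1$, the Cauchy--Schwarz inequality applied to the derivative $1+\log t$ gives
\[
|t\log t-t'\log t'|\le CM|t-t'|^{1/2}.
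\]
With $\Delta=|p_\lambda-p^*|$, two more applications of Cauchy--Schwarz give
\[
\int\Delta^{1/2}\le C\Big(\int(1+|z|)^{2d+1}\Delta\Big)^{1/2}\le C\|\Delta\|_1^{1/4}\Big(\int(1+|z|)^{4d+2}\Delta\Big)^{1/4}.
\]
Thus $|H(p_\lambda)-H(p^*)|\le Ce^{-ck}$, and the same argument applies to the first marginals. Cauchy--Schwarz also gives $\int|x-y|^2\Delta\le Ce^{-ck}$. By \eqref{static}, this proves \eqref{exprate}.

We have $|\Lambda|\le C(R/h)^d\le Ck^{2d}$. Taking $k=\lceil CL\rceil$ with $C$ large and applying Theorem~\ref{thm:feas} gives the bound on $K(\delta)$.

\paragraph{Step 5: Computation.} Put $h'=s^2/(Rk)$. We claim that, uniformly over probability vectors $\lambda$ on $\Lambda\times\Lambda$,
\begin{equation}\label{quad}
-H(p_\lambda)=(h')^{2d}\sum_{z\in h'\Z^{2d},\ |z|\le2R}p_\lambda(z)\log p_\lambda(z)+O(e^{-ck}).
\end{equation}
Write $p_\lambda=\phi_\Gamma G$, where
\[
G(z)=\sum_{z'\in\Lambda\times\Lambda}\lambda_{z'}\exp\big(z'^\top\Gamma^{-1}z-\tfrac12z'^\top\Gamma^{-1}z'\big).
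\]
For real $\zeta$ with $|\zeta|\le s^2/(4R)$, every nonzero term of $G(z+\ii\zeta)$ has argument in $[-1,1]$. So $G(z+\ii\zeta)$ lies in the right half-plane, and its modulus is between $G(z)\cos1$ and $G(z)$. Hence $p_\lambda\log p_\lambda$ extends holomorphically to this tube, with modulus at most $Ck^C(1+|z|^2)p_\lambda(z)$.

Shifting the contour bounds its Fourier transform by $Ck^Ce^{-s^2|\omega|/(4R)}$. Now \eqref{poisson} with mesh $h'$ gives the error $Ce^{-ck}$ for the sum over the whole lattice. The nodes with $|z|>2R$ contribute at most $Ce^{-ck}$, since there $p_\lambda(z)\le Cs^{-2d}e^{-c|z|^2/s^2}$. This proves \eqref{quad}.

Substituting the sum in \eqref{quad} into \eqref{program} gives an explicit convex objective with at most $Ck^{8d}$ nodes and oscillation at most $Ck^3$. The polytope $\Pi(\nu_0,\nu_1)$ has diameter at most $2$. The entries of $\nu_0\otimes\nu_1$ are at least $e^{-Ck}$, so the polytope contains a ball of that radius within its affine hull. The ellipsoid method \cite[Theorem 2.4]{Bubeck} therefore finds a feasible $e^{-k}$-minimizer in $C|\Lambda|^4k$ iterations, each using $Ck^{O(d)}$ operations. Forming and gluing the weights takes $C(N|\Lambda|+|\Lambda|^2)$ further operations. \qed

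\subsection{Proof of Theorem~\ref{thm:det}}

Here $\min F=\W^2(\nu_0,\nu_1)$. Let $\xi$ be an $\N(0,s^2I)$ vector, set to zero when its norm exceeds $R$. Let $\tilde\rho_\ell$ be the convolution of $\nu_\ell$ with the law of $\xi$.

The splitting flow joins $\rho_\ell$ to $\nu_\ell*\phi_{s^2I}$, and by Lemma~\ref{lem:split} its energy is at most $Cs^{-2}e^{-2k}$. Truncating $\xi$ moves the latter law by at most $Ce^{-k}$ in $\W$. Hence $\W(\rho_\ell,\tilde\rho_\ell)\le Cs^{-1}e^{-k}$, and
\begin{equation}\label{tilde}
\W^2(\tilde\rho_0,\tilde\rho_1)\le J^*+Cs^{-2}e^{-k}.
\end{equation}

Let $(\psi_0,\psi_1)$ be optimal dual variables for maximizing $\sum\lambda_{ab}\,a\cdot b$ over $\Pi(\nu_0,\nu_1)$. Define
\[
\varphi_0(x)=\max_{b\in\Lambda}\big(x\cdot b-\psi_1(b)\big),\qquad\varphi_1(y)=\max_{|x|\le2R}\big(x\cdot y-\varphi_0(x)\big).
\]
These functions are convex and $2R$-Lipschitz, and $\varphi_\ell\le\psi_\ell$ on $\Lambda$. They satisfy $\varphi_0(x)+\varphi_1(y)\ge x\cdot y$ whenever $|x|\le2R$. They are therefore dual optimal for $(\nu_0,\nu_1)$ and dual feasible for $(\tilde\rho_0,\tilde\rho_1)$. The law of $\xi$ is symmetric, and convolving with it increases second moments. Thus
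\begin{equation}\label{dual}
\W^2(\nu_0,\nu_1)\le\W^2(\tilde\rho_0,\tilde\rho_1)+\sum_{\ell=0,1}\sum_a\nu_\ell(a)\,\E\,D_\xi\varphi_\ell(a),
\end{equation}
where $D_y\varphi(a)=\varphi(a+y)+\varphi(a-y)-2\varphi(a)$.

The map $y\mapsto D_y\varphi_\ell(a)$ is convex and even, hence nondecreasing along rays from the origin. With $e_m$ the coordinate vectors, this gives
\[
D_\xi\varphi_\ell\le\frac1d\sum_{m=1}^dD_{y_m}\varphi_\ell,\qquad y_m=h\big\lceil d|\xi_m|/h\big\rceil e_m.
\]
Extend each $\nu_\ell^i$ by zero to $h\Z^d$. It is unimodal on every coordinate line and is at most $Ch^de^{-c|a|^2}$. Its variation on a line is twice its maximum there, so $\sum_a|\nu_\ell(a+he_m)-\nu_\ell(a)|\le Ch$. For $y=y_m$, summation by parts now gives
\[
\sum_a\nu_\ell(a)D_y\varphi_\ell(a)=\sum_a\big(\nu_\ell(a)-\nu_\ell(a+y)\big)\big(\varphi_\ell(a+y)-\varphi_\ell(a)\big)\le CR|y|^2.
\]
Since $\E|y_m|^2\le Cs^2$, combining \eqref{tilde}, \eqref{dual} and Theorem~\ref{thm:feas} yields
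\[
J(u^\lambda)\le J^*+C\sqrt k\,s^2+Cks^{-2}e^{-k}.
\]
With the stated $k$ and $s$, this is at most $J^*+\delta$. A vertex of $\Pi(\nu_0,\nu_1)$ has at most $2|\Lambda|$ nonzero entries, and $|\Lambda|\le C(k/s)^d\le C\delta^{-d/2}L^{5d/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Dividing the state by $\sqrt v$ divides both $\epsilon$ and the cost by $v$. We may thus assume $v=1$ and $\epsilon=3/2$. In this proof, $C$ is an absolute constant and $C_d$ depends only on $d$.

Let $\He_\alpha$ be the Hermite polynomials, with generating function $e^{z\cdot x-|z|^2/2}$. For a measure $\mu$ on $\R^d$ with finite moments and an integer $n\ge2$, define the matrix
\[
M_n(\mu)_{m,(j,l)}=m^j\int\He_{2m+2l}\,\d\mu,\qquad m\in\{1,\dots,2n^2\}^d,\quad j,l\in\{0,\dots,n-1\}^d,
\]
where $m^j=\prod_rm_r^{j_r}$. It has $n^{2d}$ columns. We show that it has low rank for a small mixture, and that for the midpoint of the SB it is far from every matrix of deficient rank.

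\paragraph{Step 1: Mixtures have low rank.} If $\mu$ is Gaussian, then $G(z)=\int e^{z\cdot x-|z|^2/2}\,\d\mu(x)$ is the exponential of a quadratic polynomial. Column $(j,l)$ of $M_n(\mu)$ lists the derivatives $\partial^{2m}$, at the origin, of
\[
\prod_{r=1}^d\big(\tfrac12z_r\partial_r\big)^{j_r}\,\partial^{2l}G.
\]
This function is $G$ times a polynomial of degree at most $4d(n-1)$. Such polynomials form a space of dimension $\binom{4d(n-1)+d}{d}\le(4en)^d\le(11n)^d$. By linearity, any combination $\mu$ of $K$ Gaussians satisfies
\begin{equation}\label{rank}
\operatorname{rank}M_n(\mu)\le K(11n)^d.
\end{equation}

\paragraph{Step 2: The one-dimensional bridge is analytic in $\beta$.} Let $d=1$. In this step, $\E$ denotes expectation under the bridge with $\beta=0$. Its endpoints $X,Y$ are standard Gaussians with correlation $\frac12(\sqrt{4+\epsilon^2}-\epsilon)=\frac12$. Its midpoint has variance $9/8$. Thus $Z=\sqrt{8/9}\,x_{1/2}$ is a standard Gaussian, and its correlation with each of $X,Y$ is $2^{-1/2}$. The target has density $1+\beta\psi$ with respect to $\N(0,1)$, where $\psi(y)=\sqrt2e^{-y^2/2}-1$.

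Let $\mathcal B$ be the Banach space of complex Lipschitz functions on $\R$ modulo constants, with norm $\|f'\|_\infty$. Let $Tf(x)=\E f(x/2+U)$ with $U\sim\N(0,3/4)$. This is the conditional expectation of one endpoint given the other, and its norm on $\mathcal B$ is at most $1/2$.

Put $\Delta_xf=f(x/2+U)-f(x/2)$, so that $|\Delta_xf|\le\|f'\|_\infty|U|$. For small $f$, the expectation $\E e^{\Delta_xf}$ is uniformly close to $1$. We can therefore define $\Phi(f)=\log Te^f$ as $f(x/2)+\log\E e^{\Delta_xf}$, and
\[
\Phi(f)'(x)=\frac{\E\big[f'(x/2+U)\,e^{\Delta_xf}\big]}{2\,\E\,e^{\Delta_xf}}.
\]
The numerator and denominator are norm-convergent power series in $f$ with values in $L^\infty$. Hence $\Phi$ is holomorphic near $0\in\mathcal B$, with $\Phi(0)=0$ and derivative $T$ at $0$.

Since $\|T\|<1$, the holomorphic implicit function theorem applies to the system
\begin{equation}\label{system}
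f+\Phi(g)=0,\qquad g+\Phi(f)=\log(1+\beta\psi)\qquad\text{in }\mathcal B.
\end{equation}
It gives a solution $(f_\beta,g_\beta)$ that is holomorphic on a disc $|\beta|<\beta_0$ and vanishes at $\beta=0$. By local uniqueness, the solution is real for real $\beta$. Choose the representatives that vanish at the origin, and put
\[
\Xi_\beta=e^{f_\beta(X)+g_\beta(Y)}\big/\,\E\,e^{f_\beta(X)+g_\beta(Y)}.
\]
After shrinking $\beta_0$, both Lipschitz constants are at most $1$ and the denominator has modulus at least $1/2$. Then $\E|\Xi_\beta|^2\le C$.

For $\beta\in(0,\beta_0)$, \eqref{system} gives $\E[\Xi_\beta\mid X]=1$ and $\E[\Xi_\beta\mid Y]=1+\beta\psi(Y)$. The tilted coupling has the required marginals and the form \eqref{product}. Hence $\Xi_\beta$ is the density of the SB with respect to the bridge with $\beta=0$. Let $\varrho_\beta$ be the law of $Z$ under this SB. By Cauchy--Schwarz, $\varrho_\beta(|z|>t)\le Ce^{-t^2/4}$.

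For $m\ge1$, the function $a_m(\beta)=\E[\Xi_\beta\He_{2m}(Z)]$ is holomorphic on the disc, vanishes at $0$, and is bounded by $C\sqrt{(2m)!}$. Let dots denote derivatives at $\beta=0$. Adding the two linearized equations in \eqref{system} gives $(I+T)(\dot f+\dot g)=\psi$ modulo constants. The operator $T$ is self-adjoint on $L^2(\N(0,1))$, and
\[
T\He_{2m}=4^{-m}\He_{2m},\qquad\E[\He_{2m}(Z)\mid X]=2^{-m}\He_{2m}(X),
\]
with the same identity for $Y$. Also, $\E[\psi(Y)\He_{2m}(Y)]=(-\frac12)^m(2m-1)!!$. Therefore
\begin{equation}\label{deriv}
\dot a_m=2^{-m}\,\E\big[(\dot f+\dot g)(X)\,\He_{2m}(X)\big]=\frac{(-1)^m(2m-1)!!}{4^m+1}.
\end{equation}

\paragraph{Step 3: The least singular value.} We first show that the $2n^2\times n^2$ matrix $\dot M=(m^j\dot a_{m+l})$ is injective. By \eqref{deriv}, after dividing row $m$ by $(-1)^m(2m-1)!!$, a nonzero kernel vector would give real polynomials $Q_0,\dots,Q_{n-1}$ such that
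\[
\sum_{l=0}^{n-1}\frac{Q_l(m)}{4^{m+l}+1}=0,\qquad m=1,\dots,2n^2.
\]
These polynomials have degree at most $2n-2$ and are not all zero. Let
\[
Q(m,y)=\sum_lQ_l(m)\prod_{l'\ne l}(4^{l'}y+1).
\]
Substituting $y=-4^{-l}$ for an index with $Q_l\ne0$ shows that $Q\ne0$. Thus $Q(m,4^m)$ is a sum of at most $n$ distinct real exponentials, with nonzero polynomial coefficients of degree at most $2n-2$. By repeated use of Rolle's theorem, it has fewer than $n(2n-1)$ real zeros. It vanishes at $2n^2$ points, which is a contradiction.

Choose $n^2$ rows of $\dot M$ with nonzero determinant. By \eqref{deriv}, row $m$ is rational with common denominator $\prod_l(4^{m+l}+1)\le e^{Cn^3}$. The determinant therefore has modulus at least $e^{-Cn^5}$.

Let $D_n(\beta)$ be the determinant of the same rows of the matrix $(m^ja_{m+l}(\beta)/\beta)$. By the Schwarz lemma, the entries of this matrix are holomorphic and bounded by $e^{Cn^3}$ on the disc. Hence
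\[
|D_n(0)|\ge e^{-Cn^5},\qquad\sup_{|\beta|<\beta_0}|D_n(\beta)|\le e^{Cn^5}.
\]
We use Cartan's estimate \cite[Lecture 11]{Levin}. If $D$ is holomorphic with $|D|\le e^B$ on $\{|\beta|\le2er\}$ and $|D(0)|=1$, then for small $\eta>0$,
\[
\log|D|\ge-B\log(15e^3/\eta)
\]
on $\{|\beta|\le r\}$, outside discs whose radii sum to at most $\eta r$. Apply this to $D_n/D_n(0)$, with $r=\beta_1\triangleq\beta_0/6$ and $\eta=n^{-2}$. By the Borel--Cantelli lemma, almost every $\beta\in(0,\beta_1)$ satisfies $|D_n(\beta)|\ge e^{-Cn^5\log n}$ for all large $n$.

Fix such a $\beta$. The square matrix defining $D_n(\beta)$ has $n^2$ singular values, each at most $e^{Cn^3}$, and their product is $|D_n(\beta)|$. Adding rows cannot decrease the least singular value. So the least singular value of $M_n(\varrho_\beta)$ is at least $\beta e^{-Cn^5\log n}\ge e^{-n^6}$ for large $n$.

In dimension $d$, the SB is the product of the one-dimensional bridges, by \eqref{product}. Its rescaled midpoint law is $\varrho=\varrho_\beta^{\otimes d}$, and $M_n(\varrho)=M_n(\varrho_\beta)^{\otimes d}$. Thus, for large $n$,
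\begin{equation}\label{smin}
|M_n(\varrho)y|\ge e^{-dn^6}|y|\qquad\text{for all }y\in\R^{n^{2d}}.
\end{equation}

\paragraph{Step 4: Conclusion.} Let a feasible $K$-term policy have cost at most $J^*+\delta$. The law $\mu$ of $\sqrt{8/9}\,x_{1/2}$ under this policy is a mixture of at most $K$ Gaussians. Put
\[
n=\Big\lfloor\Big(\frac{\log(1/\delta)}{8d}\Big)^{1/6}\Big\rfloor,\qquad\eta=e^{-4dn^6}.
\]
By \eqref{pyth}, data processing and Pinsker's inequality, $\|\mu-\varrho\|_1\le\sqrt\delta\le\eta$.

For large $n$, the $\varrho$-mass outside the cube $[-n^4,n^4]^d$ is at most $\eta$, so the $\mu$-mass there is at most $2\eta$. Delete every component of $\mu$ that has a coordinate with absolute mean or standard deviation above $n^4$. Each deleted component has at least a quarter of its mass outside the cube. The deleted weight is therefore at most $8\eta$, and the remaining measure $\mu'$ satisfies $\|\mu'-\varrho\|_1\le9\eta$.

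The Hermite polynomials in $M_n$ have degree at most $6n^2$ in each variable. In one variable, $|\He_m(x)|\le(C(|x|+\sqrt m))^m$. By H\"older's inequality and Gaussian moment bounds, their norms in $L^2(\mu'+\varrho)$ are at most $e^{C_dn^3}$. The factors $m^j$ and the dimensions of the matrix obey the same bound. Cauchy--Schwarz now gives
\[
\|M_n(\mu')-M_n(\varrho)\|_{\mathrm{op}}\le e^{C_dn^3}\sqrt{9\eta}<e^{-dn^6}
\]
for large $n$. By \eqref{smin}, $M_n(\mu')$ has rank $n^{2d}$. Comparing with \eqref{rank}, we conclude that
\[
K\ge(n/11)^d\ge c_d\log^{d/6}(1/\delta). \tag*{\qed}
\]

\end{document}
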